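# Finite-sample validity of the imprecise Dirichlet process test on the probability that $X\le Y$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imprecise Dirichlet process (IDP) rank-sum test is a robust Bayesian test on $P(X\le Y)$ whose frequentist justification is asymptotic. We prove that with prior strength $s=2$ it is a valid frequentist test for all sample sizes and all pairs of distributions, at every one-sided level $\gamma\le0.05$. The observations need not be identically distributed within a sample. The same holds for every hypothesis $P(X\le Y)\le c$ with $c\ge1/2$, so in this range IDP lower credible bounds are confidence bounds. No strength below one has this property. The proof compares the posterior with the hit polynomial of the matrix of pairwise comparisons. It also yields a closed-form randomized rank test that is unbiased and has level exactly $\gamma$ whenever $P(X<Y)=c$, for any $c$ and $\gamma$.

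## 1. Introduction

Ferguson (1973) observed that independent Dirichlet process priors on two distributions lead to the Mann-Whitney statistic as an estimate of $P(X\le Y)$. Benavoli, Mangili, Ruggeri and Zaffalon (2014) turned this observation into a test. Following the near-ignorance approach of Walley (1996), they fix the prior strength $s$ and leave the base measures free. They conclude that $P(X\le Y)>1/2$ only when every resulting posterior gives this hypothesis probability above $1-\gamma$. One of their main arguments for this IDP rank-sum test is that, in large samples, it stays calibrated when the two distributions have different shapes. The Mann-Whitney-Wilcoxon (MWW) test does not.

Prior imprecision, however, matters most when data are few. Is it then enough to control the probability of a false conclusion?

Testing $P(X\le Y)$ without assuming equal shapes is known as the nonparametric Behrens-Fisher problem. The standard solution, due to Brunner and Munzel (2000), is asymptotic. Studentized permutation tests (Chung and Romano, 2016) are exact for equal distributions and asymptotic otherwise. Nowak, Pauly and Brunner (2022) compare such procedures by simulation and report MWW error rates as high as $0.17$ at nominal level $0.05$. Finite-sample guarantees can be obtained by pairing the observations (Lehmann, 1951; Schlag, 2008) or from distribution-free tail bounds (Birnbaum and McCarty, 1958; Hoeffding, 1963). These methods do not adapt to the variance of the Mann-Whitney statistic.

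The closest result concerns a single sample. Gaffke (2005) conjectured that what amounts to the IDP test on a nonnegative mean, with $s=1$, is valid at every sample size. Vlassis and Thomas (2026) proved this, and Ming et al. (2026) studied the efficiency of the resulting interval. That theorem requires independent summands and a functional that is linear in one Dirichlet vector. In the rank-sum test the comparisons are dependent, and the functional is bilinear in two Dirichlet vectors. For two normal samples, the validity of the fiducial Behrens-Fisher interval was recently proved by Taraldsen (2026).

In this paper we show that the IDP rank-sum test with $s=2$, one of the two values suggested by Walley (1996), has level at most $\gamma$ for every $\gamma\le0.05$, whatever the sample sizes and the distributions. Since $s$ does not affect the first-order asymptotics, the test is a finite-sample solution of the nonparametric Behrens-Fisher problem with the large-sample behavior of the studentized Mann-Whitney test.

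The proof does not use the one-sample theorem. We build a nonnegative function of the ranks whose null expectation is at most $\gamma$ (Section 4). We then show that it is at least one whenever the IDP test rejects (Section 5). All proofs are in the Appendix.

## 2. IDP rank-sum test

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be the observations. Let $A$ be the $m\times n$ matrix with entries $a_{ij}=I(X_i<Y_j)$, and let $U=\sum_{i,j}a_{ij}$. We allow the two samples to have different prior strengths $s_1,s_2$. Take independent vectors
$$(w_{10},\dots,w_{1m})\sim Dir(s_1,1,\dots,1),\qquad (w_{20},\dots,w_{2n})\sim Dir(s_2,1,\dots,1),$$
and define
$$\Theta=\sum_{i=1}^m\sum_{j=1}^n w_{1i}w_{2j}a_{ij},\qquad p_c(A)=P(\Theta\le c\mid A).$$
By Theorem 3 of Benavoli et al. (2014), the lower posterior probability of $P(X\le Y)>c$ is $1-p_c(A)$. The test therefore declares $P(X\le Y)>c$ when $p_c(A)<\gamma$.

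For a $0/1$ matrix $B$, we write $\Theta_B$ for the same bilinear form with flat Dirichlet weights on the rows and columns of $B$. This is the Bayesian bootstrap of Rubin (1981). We write $\Gamma_a$ for a gamma variable of shape $a$ and unit scale. Three elementary properties will be used.

**(a)** $p_c(A)$ is nonincreasing in the entries of $A$ and nondecreasing in $s_1$ and $s_2$. Indeed, $\Theta$ has the law of $W_1W_2\Theta_A$, with independent factors and $W_1\sim Beta(m,s_1)$, $W_2\sim Beta(n,s_2)$.

**(b)** For integer strengths, $\Theta$ has the law of $\Theta_{A'}$, where $A'$ is $A$ with $s_1$ zero rows and $s_2$ zero columns added.

**(c)** $A$ is a *staircase* matrix: its rows and columns can be sorted so that $a_{ij}$ is nonincreasing in both indices. Submatrices and transposes of staircase matrices are staircase. Transposing $A$ and exchanging $s_1,s_2$ leaves $p_c$ unchanged.

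## 3. Finite-sample validity

**Theorem 1.** *Let $1/2\le c<1$ and $0<\gamma\le1/20$. Let $X_1,\dots,X_m,Y_1,\dots,Y_n$ be independent, with $P(X_i<Y_j)\le c$ for all $i,j$. If $s_1=s_2\ge2$, then*
$$P\big(p_c(A)\le\gamma\big)\le\gamma .$$
*More generally, this holds if $m\ge n$, $s_1\ge1$ and $s_2\ge2$, and symmetrically if $m\le n$, $s_1\ge2$ and $s_2\ge1$.*

With $c=1/2$, the theorem says that the test wrongly declares $Y$ better than $X$ with probability at most $\gamma$. Applying it in both directions covers two-sided levels up to $0.1$. Inverting it gives a bound on the size of the effect.

**Corollary 1.** *Let the two samples be independent and i.i.d., with $\theta=P(X<Y)$. Let $L=\sup\{c:p_c(A)\le\gamma\}$ be the IDP lower credible bound, with $\gamma$ and the strengths as in Theorem 1. Then $P\big(L>\max(\theta,1/2)\big)\le\gamma$.*

### 3.1. Choice of the prior strength $s$

Benavoli et al. (2014) take $s=\sqrt2-1$, so that one pair of observations halves the imprecision. This is too small for a uniform guarantee.

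**Proposition 1.** *Let $s_1=s_2=s>0$, and define $x_s$ by $P(\Gamma_s\ge x_s)=\gamma$. The supremum of $P(p_{1/2}(A)<\gamma)$, over all sample sizes and all distributions with $P(X\le Y)=1/2$, is at least $e^{-x_s}$.*

This bound exceeds $\gamma$ for every $s<1$. For $\gamma=0.05$ and $s\le1/2$ we have $2x_s\le3.85$, by the $0.95$ quantile of $\chi^2_1$, so the bound exceeds $0.14$. The least strength that is valid for all sample sizes thus lies between one and two.

Raising $s$ to two is inexpensive. By (a), it only changes $\Theta$ by a factor $1-O_P(1/m+1/n)$. It therefore does not affect the normal limit of the posterior, whose variance is that of $U/mn$ (Benavoli et al., 2014, Section 5).

### 3.2. Managing ties

No continuity is assumed in Theorem 1. Since $P(X<Y)\le P(X<Y)+\frac12P(X=Y)\le P(X\le Y)$, the test is valid whichever of these three parameters defines the null hypothesis. The theorem and its proof are also unchanged if $<$ is replaced by $\le$ both in $a_{ij}$ and in the hypothesis. We do not cover the variant that enters ties in $A$ as $1/2$.

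## 4. Hit polynomials

By (c) we may assume $m\ge n$. Fix $c\in(0,1)$ and put
$$\lambda=\frac c{1-c},\qquad y_{ij}=\frac{a_{ij}-c}{1-c}\in\{1,-\lambda\}.$$

Let $B$ be an $M\times N$ staircase matrix with $M\ge N$. Match its columns to distinct rows, uniformly at random. Call a matched cell a *hit* if its entry is one and a *miss* otherwise, and let $K$ be the number of hits.

**Definition 1.** *The hit polynomial of $B$ is*
$$H_B(t)=E\big[(1+t)^K(1-\lambda t)^{N-K}\big].$$
*We set $J_-(B)=\int_{-1}^0H_B\,dt$, $J_+(B)=\int_0^{1/\lambda}H_B\,dt$ and $J=J_-+J_+$.*

If $N=0$ then $H_B=1$. For a matrix with more columns than rows we use the transpose; for square matrices the two definitions agree. Averaging over matchings goes back to Hoeffding (1963). The product being averaged is the wealth of a constant bet, as in Waudby-Smith and Ramdas (2024).

*Example 1.* Suppose that $A$ has $k\ge1$ columns of ones and $n-k$ columns of zeros, so that the problem is binomial. Let $B$ be obtained by deleting a row and a column of ones. Then $H_B=(1+t)^{k-1}(1-\lambda t)^{n-k}$, and $J_-(B)/J(B)=P(Bin(n,c)\ge k)$ is the p-value of the sign test.

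**Lemma 1.** *Let $B$ be an $M\times N$ staircase matrix, $M\ge N$.*

1. *$H_B(t)=\prod_{k=1}^N(1+ty_k)$ for some $y_k\in[-\lambda,1]$. In particular, $H_B$ is positive and log-concave on $(-1,1/\lambda)$.*
2. *If $B\le B'$ entrywise and both are sorted staircase matrices, then $H_{B'}/H_B$ is nondecreasing on $(-1,1/\lambda)$.*
3. *Adding a row of zeros, respectively of ones, changes $H=H_B$ into*
$$H-\frac{t\,[\lambda NH+(1-\lambda t)H']}{M+1},\qquad H+\frac{t\,[NH-(1+t)H']}{M+1}.\tag{1}$$

Part 1 is the real-rootedness theorem of Haglund, Ono and Wagner (1999) for Ferrers boards. We include its short proof because we need the recursion.

Write $A^{ij}$ for $A$ without row $i$ and column $j$. For a function $g$ of such matrices that is invariant under row and column permutations, define
$$\mathcal Lg(A)=\frac1m\sum_{i,j}y_{ij}\,g(A^{ij}).$$
For independent observations, $y_{ij}$ is independent of $A^{ij}$. Hence
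$$E[\mathcal Lg(A)]=\frac1m\sum_{i,j}E[y_{ij}]\,E[g(A^{ij})].\tag{2}$$
Thus $\mathcal L$ is a characterizing operator in the sense of Stein (1986), and it involves no nuisance parameter. Differentiating the product in Definition 1 gives $H_A'(t)=\frac1m\sum_{i,j}y_{ij}H_{A^{ij}}(t)$. Since $H_A(0)=1$, integration gives
$$\mathcal LJ_+(A)=H_A(1/\lambda)-1,\qquad \mathcal LJ_-(A)=1-H_A(-1).\tag{3}$$

**Lemma 2.** *Let $A$ be sorted, and let $\varphi_{ij}\in[0,1]$ be nondecreasing in $i$ and $j$. Then*
$$\frac1m\sum_{i,j}y_{ij}\,J(A^{ij})\,\varphi_{ij}\le H_A(1/\lambda).$$

### 4.1. An exactly calibrated test

For $\kappa\in\{0,1\}$ define
$$g_\kappa(B)=\min\big\{\gamma J_+(B),\ (1-\gamma)\,[J_-(B)+\kappa H_B(-1)]\big\},\qquad \psi_\kappa=\gamma+\mathcal Lg_\kappa .\tag{4}$$

**Theorem 2.** *For all $c,\gamma\in(0,1)$ and all staircase matrices $A$, we have $\psi_1(A)\ge0$ and $0\le\psi_0(A)\le1$. For two independent i.i.d. samples with $\theta=P(X<Y)$,*
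$$E[\psi_0(A)]=\gamma+\frac{n(\theta-c)}{1-c}\,E[g_0(A^{11})].$$
*Hence the test that rejects with probability $\psi_0(A)$ is unbiased for $\theta\le c$ against $\theta>c$, and its level is exactly $\gamma$ for every pair of distributions with $\theta=c$.*

## 5. Posterior bounds

We now connect $H_B$ with the posterior. For an $M\times N$ staircase matrix with $M\ge N\ge1$, take $\Gamma_N$ independent of $\Theta_B$ and put
$$Z_B=\Gamma_N\,\frac{\Theta_B-c}{1-c},\qquad \Lambda_B(t)=\frac1{E[e^{-tZ_B}]},\qquad -1<t<1/\lambda .$$
The next lemma shows that $\Lambda_B$ and $H_B$ agree up to a factor that does not depend on $B$ or on its size.

**Lemma 3.** *There is a finite positive measure $\nu$ on $[-\lambda,1]$ such that $\Lambda_B(t)=\exp\int\log(1+ty)\,\nu(dy)$. Moreover,*
$$\frac{4(1+t)(1-\lambda t)}{(2+t-\lambda t)^2}\,H_B(t)\le\Lambda_B(t)\le H_B(t).\tag{5}$$

The first statement has the form of the identity of Cifarelli and Regazzini (1990) for Dirichlet means. It is related to the convolution theorem of Ruscheweyh and Salinas (2009), but we give a direct proof. The following lemma turns it into a tail bound.

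**Lemma 4.** *Let $\nu$ be a finite positive measure on $[-\lambda,1]$ and let $\Lambda(t)=\exp\int\log(1+ty)\,\nu(dy)$. Suppose that $E[e^{-tZ}]=1/\Lambda(t)$ on $(-1,1/\lambda)$, and let $T$ be a unit exponential independent of $Z$. Then*
$$P(Z\le\lambda T)\ge\frac{\int_{-1}^0\Lambda\,dt}{\int_{-1}^{1/\lambda}\Lambda\,dt}.$$

Lemmas 3 and 4 bound the posterior probability from below by a ratio of weighted integrals of a hit polynomial. For small $\gamma$ the weights can be removed.

**Lemma 5.** *Let $\lambda\ge1$, $0<r\le1/19$ and $0\le\eta\le1$. Let $H$ be continuous on $[-1,1/\lambda]$, positive and log-concave in the interior, with $H(0)=1$. Put $\mu=H\,dt+H(-1)\delta_{-1}$. If*
$$\int_{[-1,0]}\big(1-\eta(2t^2-t^4)\big)\,d\mu\le r\int_{[0,1/\lambda]}(1-\eta t^2)\,d\mu,\tag{6}$$
*then $\mu[-1,0]\le r\,\mu[0,1/\lambda]$.*

Together these lemmas give a deterministic inequality, from which Theorem 1 follows by taking expectations.

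**Theorem 3.** *Let $1/2\le c<1$, $0<\gamma\le1/20$, $m\ge n$, $s_1\ge1$ and $s_2\ge2$. If $A$ is a staircase matrix with $p_c(A)\le\gamma$, then*
$$\psi_1(A)\ge1,\qquad \psi_0(A)\ge1-\exp\Big(-\frac{n\,(U/mn-c)}{1-c}\Big).$$

The second inequality shows that the exactly calibrated test of Theorem 2 rejects whenever the IDP test does, apart from an exponentially small probability.

## 6. Conclusions

We have proved that two prior observations per sample make the IDP rank-sum test a distribution-free test in the frequentist sense, at every sample size and at one-sided levels up to $0.05$. This gives an operational reason for the choice $s=2$. The same construction provides an exactly similar and unbiased test for the nonparametric Behrens-Fisher problem.

We have not settled the validity of the IDP test for $1\le s<2$, for $\gamma>0.05$, or for $c<1/2$. In view of the one-sample theorem of Vlassis and Thomas (2026), we conjecture that $s=1$ suffices. By Proposition 1, this would be the best possible value.

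## 7. Appendix

*Proof of Lemma 1:* Let $h(u,v)=E[u^Kv^{N-K}]$, so that $H_B(t)=h(1+t,1-\lambda t)$. Up to transposition, adding a constant row or column with value $\varepsilon\in\{0,1\}$ to an $M\times N$ matrix is one of two steps.

*Step I: a column is added and $N<M$.* Then $h$ is multiplied by $\varepsilon u+(1-\varepsilon)v$.

*Step II: a row is added and $N\le M$.* A uniform matching of the new matrix is obtained from one of the old matrix as follows: with probability $N/(M+1)$, reassign a uniformly chosen column to the new row. So for $\varepsilon=0$ and $\varepsilon=1$ respectively, $h$ becomes
$$\tilde h=h+\frac{(v-u)\,\partial_uh}{M+1},\qquad \tilde h=h+\frac{(u-v)\,\partial_vh}{M+1}.$$
Euler's identity $Nh=u\,\partial_uh+v\,\partial_vh$ turns these formulas into (1), which is part 3. It also gives
$$(M+1)(\zeta-\varepsilon)^{M-N}\,\tilde h(\zeta-1,\zeta)=\frac d{d\zeta}\Big[(\zeta-\varepsilon)^{M+1-N}h(\zeta-1,\zeta)\Big].\tag{7}$$

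A sorted matrix with $M\ge N\ge1$ has a column of ones or a row of zeros, according to its entry $(M,1)$. If $M=N$, a zero row can be regarded as a zero column of the transpose. Thus every staircase matrix is built from the case $N=0$ by Steps I and by Steps II with $\varepsilon=0$. By (7) and Rolle's theorem, the monic polynomial $h(\zeta-1,\zeta)$ has $N$ zeros $\xi_1\le\dots\le\xi_N$ in $[0,1]$. Hence
$$h(u,v)=\prod_k\big(\xi_ku+(1-\xi_k)v\big),$$
and part 1 holds with $y_k=(\xi_k-c)/(1-c)$.

For part 2 we may assume that $B$ and $B'$ differ in one cell. Unless they are $1\times1$, they agree at one of the corners $(M,1)$ and $(1,N)$, so they share a constant row or column. The pair is therefore built from the $1\times1$ matrices $(0)$ and $(1)$ by common Steps I and II.

We claim that $\xi_k\le\xi_k'$ for all $k$ throughout this construction. Step I inserts a common zero and preserves the claim. Step II preserves it by (7), because the ordered critical points of a real-rooted polynomial are nondecreasing functions of its ordered zeros $x_l$. For distinct zeros this follows by implicit differentiation of $\sum_l(\zeta-x_l)^{-1}=0$, and in general by continuity.

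Finally, $(\xi_k'u+(1-\xi_k')v)/(\xi_ku+(1-\xi_k)v)$ is nondecreasing in $u/v$, and $u/v$ increases with $t$. ∎

*Proof of Lemma 2:* Let $\pi$ be the set of cells of a uniform matching of $A$. The left-hand side is the expectation of
$$D(\pi)=\sum_{e\in\pi}y_e\,\varphi_e\int_{-1}^{1/\lambda}\prod_{e'\in\pi\setminus\{e\}}(1+ty_{e'})\,dt .$$
If $K=0$, then $D\le0$. If $K=n$, then $D\le(1+1/\lambda)^n$, and $P(K=n)(1+1/\lambda)^n=H_A(1/\lambda)$. It remains to show that the matchings with $K=k$ make a nonpositive total contribution for each $0<k<n$.

Integration by parts gives
$$k\int_{-1}^{1/\lambda}(1+t)^{k-1}(1-\lambda t)^{n-k}dt=\lambda(n-k)\int_{-1}^{1/\lambda}(1+t)^k(1-\lambda t)^{n-k-1}dt .$$
So $D(\pi)$ is a positive constant, depending only on $k$, times $\sum(\varphi_e-\varphi_{e'})$. This sum is over the hits $e$ and the misses $e'$ of $\pi$.

Consider all such triples $(\pi,e,e')$ with $K=k$, and order cells coordinatewise. Since $A$ is sorted, $e>e'$ is impossible. A triple with $e<e'$ contributes a nonpositive amount.

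If $e$ and $e'$ are incomparable, exchange their rows. This replaces them by $e\wedge e'$, which is a hit, and $e\vee e'$, which is a miss. We obtain a triple of the comparable kind with the same $k$. The map is injective, since exchanging the rows again recovers the two cells, and only one of them is a hit. The two triples together contribute
$$(\varphi_e-\varphi_{e\vee e'})+(\varphi_{e\wedge e'}-\varphi_{e'})\le0 .$$
∎

*Proof of Theorem 2:* Sort $A$. Then $A^{ij}$ is sorted, and it is entrywise nondecreasing in $i$ and $j$. By part 2 of Lemma 1, both $J_-(B)/J(B)$ and $H_B(-1)/J(B)$ are nonincreasing in $B$. Now
$$g_\kappa=\gamma J_+-\gamma J\varphi,\qquad \varphi(B)=\Big(1-\frac{J_-(B)+(1-\gamma)\kappa H_B(-1)}{\gamma J(B)}\Big)_+ ,$$
so Lemma 2 applies to $\varphi_{ij}=\varphi(A^{ij})$. With (3), it gives
$$\psi_\kappa=\gamma H_A(1/\lambda)-\gamma\,\mathcal L(J\varphi)\ge0 .$$

Similarly, $g_0=(1-\gamma)(J_--J\chi)$, where $\chi=\big(1-J_+/((1-\gamma)J)\big)_+$ is nonincreasing in $B$. Apply Lemma 2 to $1-\chi$ and use $\mathcal LJ=H_A(1/\lambda)-H_A(-1)$. This gives $\mathcal L(J\chi)\ge-H_A(-1)$. Hence
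$$\psi_0=\gamma+(1-\gamma)\big[1-H_A(-1)-\mathcal L(J\chi)\big]\le1 .$$
The formula for $E[\psi_0]$ is (2), and unbiasedness follows from $g_0\ge0$. ∎

*Proof of Lemma 3:* For $z<1$ put
$$f(z)=E[(1-z\Theta_B)^{-N}],\qquad Q(z)=\prod_k(1-z\xi_k),\qquad R(z)=\frac{(2-z)^2}{4(1-z)} .$$
Under the substitution $1-z=(1+t)/(1-\lambda t)$, we have $\Lambda_B=(1-\lambda t)^N/f$ and $H_B=(1-\lambda t)^NQ$. So it suffices to prove that
$$f(z)=\exp\Big(-\int\log(1-zx)\,\nu_0(dx)\Big),\qquad \frac1Q\le f\le\frac RQ,\tag{8}$$
for some positive measure $\nu_0$ of mass $N$ on $[0,1]$.

We use induction along the construction in the proof of Lemma 1, starting from $f=Q=1$ at $N=0$. Note that $f(z)=E[e^{z\Gamma_N\Theta_B}]$. Step I adds an independent term $\varepsilon\Gamma_1$ to $\Gamma_N\Theta_B$. It therefore divides $f$ by $1-z\varepsilon$ and multiplies $Q$ by $1-z\varepsilon$, which preserves (8).

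Step II with $\varepsilon=0$ multiplies $\Theta_B$ by an independent $Beta(M,1)$ variable. The new functions are
$$\tilde f(z)=M\int_0^1u^{M-1}f(uz)\,du,\qquad \tilde Q=Q-\frac{zQ'}{M+1}.$$
The map $f\mapsto\tilde f$ preserves order, and it is the inverse of $1+z\partial_z/M$.

*The bounds.* Put $\xi_k=0$ for $N<k\le M+1$. Let $\bar x$ and $V$ be the mean and variance of the $M+1$ numbers $x_k=1/(1-z\xi_k)$. Then
$$-zQ'/Q=(M+1)(\bar x-1),\qquad \tilde Q=\bar xQ,\qquad z\bar x'=V+\bar x^2-\bar x .$$
For any smooth function $\rho$ it follows that
$$(M+z\partial_z)\frac\rho{\tilde Q}=M\frac\rho Q+\frac{z\rho'-\rho V/\bar x}{\tilde Q}.\tag{9}$$
For $\rho=1$ the last term is nonpositive, so $1/\tilde Q\le\tilde f$.

The $x_k$ lie between $1$ and $x_*=1/(1-z)$, so $V\le(x_*-\bar x)(\bar x-1)$. Consequently
$$\frac V{\bar x}\le(\sqrt{x_*}-1)^2\le\frac{(x_*-1)^2}{x_*+1}=\frac{z^2}{(1-z)(2-z)}=\frac{zR'}R .$$
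For $\rho=R$ the last term of (9) is therefore nonnegative, so $\tilde f\le R/\tilde Q$.

*The representation.* On $\mathbb C\setminus[0,1]$ define
$$\Phi(\zeta)=\zeta^{-M-1}f(1/\zeta),\qquad \Psi(\zeta)=\zeta^{-M}\tilde f(1/\zeta)/M .$$
Then $\Psi'=-\Phi$, and $\Psi$ vanishes at infinity. By the induction hypothesis, $\Phi$ has no zeros and
$$-\frac{\Phi'}\Phi=G(\zeta):=\int\frac{\big(\nu_0+(M+1-N)\delta_0\big)(dx)}{\zeta-x}.$$

Fix $\zeta_0$ in the upper half-plane and solve $d\zeta_\tau/d\tau=1/G(\zeta_\tau)$. The Cauchy-Schwarz inequality gives $\operatorname{Im}(1/G(\zeta))\ge\operatorname{Im}\zeta/(M+1)$. Also, $1/G$ grows at most linearly on $\{\operatorname{Im}\zeta\ge\operatorname{Im}\zeta_0\}$. So the solution exists for all $\tau\ge0$ and tends to infinity. Along it we have $\Phi(\zeta_\tau)=e^{-\tau}\Phi(\zeta_0)$, and hence
$$\frac{\Psi(\zeta_0)}{\Phi(\zeta_0)}=\int_0^\infty\frac{e^{-\tau}}{G(\zeta_\tau)}\,d\tau$$
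has positive imaginary part.

Thus $-\Psi'/\Psi=\Phi/\Psi$ maps the upper half-plane into the lower one. It is real and analytic on $\mathbb R\setminus[0,1]$, and it is asymptotic to $M/\zeta$ at infinity. By the Nevanlinna representation, it equals $\int(\zeta-x)^{-1}\nu_1(dx)$ for a positive measure $\nu_1$ of mass $M$ on $[0,1]$. Therefore
$$\tilde f(z)=\exp\Big(-\int\log(1-zx)\,\nu_1(dx)\Big).$$
For $z<0$ we have $\tilde f(z)\ge(1-z)^{-N}$. Letting $z\to-\infty$ gives $\nu_1((0,1])\le N$. The mass at zero does not affect $\tilde f$, so it can be adjusted to make the total mass $N$. ∎

*Proof of Lemma 4:* The case $\nu=0$ is trivial. The left-hand side equals $E[\min(1,e^{-Z/\lambda})]$, so both sides are continuous under weak convergence of $\nu$. We may therefore assume that $\nu=\sum_{k\ge1}\alpha_k\delta_{y_k}$ is a finite sum with $y_k\in(-\lambda,1)\setminus\{0\}$.

Put $y_0=-\lambda$ and $\alpha_0=1$. With independent gamma variables, define
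$$q(t)=P\Big(\sum_{k\ge0}\frac{y_k}{1+ty_k}\,\Gamma_{\alpha_k}\le0\Big),\qquad -1<t<1/\lambda .$$
Then $q(0)=P(Z\le\lambda T)$, and $q(t)\to1$ as $t\uparrow1/\lambda$.

Let $\rho_k(t)$ be the density at zero of the same sum with $\alpha_k$ replaced by $\alpha_k+1$. The derivative of the probability with respect to the $k$th coefficient is $-\alpha_k\rho_k(t)$. To see this, integrate out the exponential variable $\Gamma_{\alpha_0}$, differentiate, and use $E[\Gamma_\alpha\phi(\Gamma_\alpha)]=\alpha E[\phi(\Gamma_{\alpha+1})]$. Hence
$$q'(t)=\sum_{k\ge0}\frac{\alpha_ky_k^2}{(1+ty_k)^2}\,\rho_k(t).$$

The law of each sum at $t$ is the tilt by $e^{-tx}$ of its law at $t=0$. So $\rho_k(t)=(1-\lambda t)\Lambda(t)(1+ty_k)\rho_k(0)$, and
$$q'(t)=\Lambda(t)\,\omega(t),\qquad \omega(t)=\sum_{k\ge0}\alpha_ky_k^2\rho_k(0)\,\frac{1-\lambda t}{1+ty_k}.$$
Since $y_k\ge-\lambda$, the function $\omega$ is nonincreasing. It follows that
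$$q(0)\ge\omega(0)\int_{-1}^0\Lambda\,dt,\qquad 1-q(0)\le\omega(0)\int_0^{1/\lambda}\Lambda\,dt,$$
which gives the claim. ∎

*Proof of Lemma 5:* Suppose that $\mu[-1,0]>r\mu[0,1/\lambda]$. Replace $H(t)$ by $e^{\tau t}H(t)$, with $\tau>0$ chosen so that $\mu[-1,0]=r\mu[0,1/\lambda]$. Then (6) becomes strict. Let $E_-$ and $E_+$ denote $\mu$-averages over the two intervals. Dividing (6) by $\mu[-1,0]$ gives
$$E_+[t^2]<E_-[2t^2-t^4].\tag{10}$$
We show that this is impossible.

Let $a=\int_{-1}^0H\,dt$, and define $\sigma$ by $\int_{-1}^0e^{\sigma t}dt=a$. The concave function $\log H(t)-\sigma t$ vanishes at $0$ and at some $t_0\in(-1,0)$. Hence $H\ge e^{\sigma t}$ on $[t_0,0]$, and $H\le e^{\sigma t}$ elsewhere. In particular,
$$19a\le\mu[0,1/\lambda]\le\int_0^1e^{\sigma t}dt=e^\sigma a,$$
so $e^\sigma\ge19$.

On the left interval, the single crossing gives $\int t^2H\,dt\le\int t^2e^{\sigma t}dt$ and $H(-1)\le e^{-\sigma}$. Therefore
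$$\sigma^2E_-[2t^2-t^4]\le\frac{\sigma^2}a\Big(2\int_{-1}^0t^2e^{\sigma t}dt+e^{-\sigma}\Big)=4+\frac{\sigma^3-2\sigma^2-4\sigma}{e^\sigma-1}.$$
We have $\sigma^3-2\sigma^2\le\sigma^4/8$, $\sigma^4e^{-\sigma}\le(4/e)^4$ and $e^\sigma-1\ge\frac{18}{19}e^\sigma$. So the right-hand side is at most $4+\frac{19}{144}(4/e)^4<4.7$.

For the right interval, define $\ell$ by $e^\ell=1+\sigma\mu[0,1/\lambda]$. Then $e^\ell\ge1+19(1-e^{-\sigma})\ge19$, so $\ell>2.94$. Among densities on $[0,\infty)$ that are bounded by $e^{\sigma t}$ and have mass $\mu[0,1/\lambda]$, the second moment is least for $e^{\sigma t}$ restricted to $[0,\ell/\sigma]$. Hence
$$\sigma^2E_+[t^2]\ge\frac{\int_0^\ell x^2e^x\,dx}{e^\ell-1}=2+\frac{\ell(\ell-2)e^\ell}{e^\ell-1}>4.7 .$$
This contradicts (10). ∎

*Proof of Theorem 3:* By (a) we may take $s_1=1$ and $s_2=2$. If $n=1$, then $p_c(A)\ge P(Beta(1,2)\le1/2)>\gamma$. So $n\ge2$. Put $r=\gamma/(1-\gamma)\le1/19$, and note that $\lambda\ge1$.

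Fix $i,j$ and let $B=A^{ij}$, which has $M=m-1$ rows and $N=n-1$ columns. Let $C$ be $B$ with a row of zeros and a row of ones added. The first three steps show that
$$J_-(B)+H_B(-1)\le rJ_+(B),\qquad H_B'(0)>2 .\tag{11}$$

*Step 1: the first inequality holds for $C$.* By (b), $p_c(A)$ is computed from $A$ with one zero row and two zero columns added. Raise to one the entries of row $i$ in the original columns, and all entries of column $j$. The result is $C$ with one column of ones and two columns of zeros added, and this change can only decrease the probability. Representing the column weights by exponential variables, we obtain
$$\gamma\ge P(Z_C+T_1-\lambda T_2\le\lambda T_3),$$
where $T_1,T_2,T_3$ are independent unit exponentials. By Lemma 3, we may apply Lemma 4 with $\Lambda=(1+t)(1-\lambda t)\Lambda_C$. It gives
$$\int_{-1}^0\Lambda\,dt\le r\int_0^{1/\lambda}\Lambda\,dt .$$

For $t\ge0$, the upper bound in (5) gives $\Lambda\le(1-t^2)H_C$. For $t\le0$ we have
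$$2(1-\lambda t)-(1-t)(2+t-\lambda t)=-(\lambda-1)\,t(1+t)\ge0,$$
so the lower bound in (5) gives $\Lambda\ge(1-t^2)^2H_C$. Thus (6) holds for $H_C$ with $\eta=1$, the atom at $-1$ having weight zero. Lemma 5 yields
$$J_-(C)+H_C(-1)\le rJ_+(C).\tag{12}$$

*Step 2: the slope.* Let $S=H_C'(0)$. For $-1<u\le1$ we have $1+u\le(1-u/2)e^{3u/2}$. Indeed, the logarithm of the right side divided by the left vanishes at zero, and its derivative is $3u(1-u)/[2(2-u)(1+u)]$. By part 1 of Lemma 1,
$$H_C(x)\le H_C(-x/2)\,e^{3Sx/2},\qquad 0<x<1/\lambda .$$
If $S\le0$, this gives $J_+(C)\le2J_-(C)$. If $0<S\le2$, then $H_C(-x/2)$ decreases in $x$ by log-concavity. Chebyshev's integral inequality on $[0,1]$ then gives
$$J_+(C)\le\tfrac23(e^3-1)J_-(C)<13J_-(C).$$
Both cases contradict (12), so $S>2$. Definition 1 gives $(M+2)S=MH_B'(0)+(1-\lambda)N$, and hence $H_B'(0)>2$. By log-concavity, $H_B'(-1)\ge2H_B(-1)$.

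*Step 3: from $C$ to $B$.* Write $H=H_B$, and let $H_1$ be the hit polynomial of $B$ with a zero row added. By (1),
$$(M+1)H_1=(M+1-\lambda Nt)H-t(1-\lambda t)H',$$
$$(M+2)H_C=(M+2+Nt)H_1-t(1+t)H_1' .$$
Combining these identities gives
$$(M+1)(M+2)H_C=wH-\Omega',\tag{13}$$
where
$$\Omega=t(1-\lambda t)\big(M+3+(N+2)t\big)H+(M+1)\,t(1+t)H_1,$$
$$w=w_0(1-\eta t^2)-(\lambda-1)(N+2)\,t\,\big(M+3+(N+3)t\big),$$
$$w_0=(M+2)(M+3),\qquad \eta=(N+2)(N+3)/w_0\le1 .$$
Since $M\ge N$, we have $w\le w_0(1-\eta t^2)$ on $[0,1/\lambda]$ and the reverse inequality on $[-1,0]$. Also $\Omega(0)=0$ and $\Omega(1/\lambda)\ge0$. Integrating (13) over the right interval gives
$$(M+1)(M+2)\,J_+(C)\le w_0\int_0^{1/\lambda}(1-\eta t^2)H\,dt .\tag{14}$$

At the left endpoint, with $d=M-N$, we have $\Omega(-1)=-(1+\lambda)(d+1)H(-1)$ and
$$(M+1)(M+2)H_C(-1)=(d+2)\big[(M+1+\lambda N)H(-1)+(1+\lambda)H'(-1)\big].$$
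By Step 2, the sum of these two quantities is at least $(d+2)(M+N+3)H(-1)$. Moreover,
$$(d+2)(M+N+3)\ge d(M+N+5)=w_0(1-\eta).$$
Integrating (13) over the left interval therefore gives
$$(M+1)(M+2)\big[J_-(C)+H_C(-1)\big]\ge w_0\Big[\int_{-1}^0(1-\eta t^2)H\,dt+(1-\eta)H(-1)\Big].\tag{15}$$
Since $2t^2-t^4\ge t^2$ on $[-1,0]$, inequalities (12), (14) and (15) imply (6) for $H_B$. Lemma 5 completes the proof of (11).

*Step 4: conclusion.* By (11), the second term attains the minimum in (4) at every $A^{ij}$, for both values of $\kappa$. From (3) and the formula for $H_A'$ preceding it,
$$\psi_\kappa(A)=1+(1-\gamma)\big[\kappa H_A'(-1)-H_A(-1)\big].$$
The average of $H_{A^{ij}}'(0)$ over all $i,j$ is $\frac{n-1}nH_A'(0)$, so $H_A'(0)>2$. Log-concavity gives $H_A'(-1)\ge2H_A(-1)$, and hence $\psi_1(A)\ge1$. It also gives $H_A(-1)\le e^{-H_A'(0)}$. Since $H_A'(0)=n(U/mn-c)/(1-c)$, this proves the bound on $\psi_0(A)$. ∎

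*Proof of Theorem 1:* Transpose $A$ if necessary, so that $m\ge n$. Theorems 2 and 3 give $I(p_c(A)\le\gamma)\le\psi_1(A)$ for every outcome. Since $g_1\ge0$ and $E[y_{ij}]\le0$, identity (2) gives $E[\psi_1(A)]\le\gamma$. ∎

*Proof of Corollary 1:* The case $\theta=1$ is trivial. Otherwise put $c=\max(\theta,1/2)$. Then $L>c$ implies $p_c(A)\le\gamma$, and Theorem 1 applies. ∎

*Proof of Proposition 1:* Fix $x>x_s$. For $W_2\sim Beta(n,s)$, the variable $-n\log W_2$ converges in law to $\Gamma_s$. So we can choose $n$ with $e^{x/n}<2$ and $P(W_2\le e^{-x/n})<\gamma$.

Let $Y=2$ with probability $e^{-x/n}$, and $Y=0$ otherwise. Let $X=1$ with probability $e^{x/n}/2$, and $X=3$ otherwise. Then $P(X\le Y)=1/2$.

With probability $e^{-x}$, all the $Y_j$ equal $2$. On this event $\Theta$ is $W_2$ times the total weight of the observations $X_i=1$. As $m\to\infty$ that weight concentrates at $e^{x/n}/2$, so $p_{1/2}(A)\to P(W_2\le e^{-x/n})<\gamma$ almost surely. The lower limit of the rejection probability is thus at least $e^{-x}$. Now let $x\downarrow x_s$. ∎
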